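# NEAR OPTIMALITY OF FULL SPACE KRYLOV STEPS FOR EQUALITY CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many matrix-vector products a deterministic algorithm needs in the worst case to compute a sequential quadratic programming (SQP) step when two spectra are known to a given relative tolerance. These are the singular values of a full rank constraint Jacobian and the eigenvalues of a nonsingular reduced Hessian, and both may be arbitrary. If the reduced system requires $N$ Krylov iterations, then the step costs as much as one solve with the Jacobian carried to $N$ times as many digits. This can be polynomially less than the cost of $N$ solves. In exact arithmetic, unrestarted GMRES on the primal-dual system attains this cost once the constraints are multiplied by a suitable large scalar. The logarithmic gap closes to an absolute constant when high accuracy is required and only a correspondingly crude bound on the full Hessian is known.

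**Key words.** equality constrained optimization, sequential quadratic programming, saddle point systems, Krylov subspace methods, oracle complexity

**AMS subject classifications.** 65F10, 65K05, 68Q17, 90C06, 90C55

**1. Introduction.** We study the cost of computing steps for the problem

$$\min_{x\in\mathbb R^n}\ f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^t$ are smooth and $1\le t<n$. We assume that the constraint Jacobian $A$ and the Hessian $W$ of the Lagrangian can be accessed only through products with vectors, as is common when the constraints are discretized partial differential equations.

Two strategies compete in this setting. Reduced space and composite step methods run an outer iteration in the null space of $A$, and each outer iteration calls an inner solver for $A$ [13, 16, 29]. Full space methods apply a single Krylov iteration to the primal-dual system [4, 15]. Byrd, Curtis, and Nocedal [5] gave termination tests that make the second strategy globally convergent, and implemented them with GMRES. Their theory says when the linear solver may stop. It does not say how much work a step requires, or whether some other use of the same products would be much cheaper.

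Without constraints that question has a classical answer. For any prescribed spectrum of a symmetric matrix, the minimum residual method is essentially within a factor of two of the best deterministic algorithm [8, 20, 21, 30]. The argument does not carry over to (1.1), because $W$, $A$, and $A^T$ can be applied separately and in any order. Null space, Schur complement, and augmented Lagrangian methods [3] all leave the Krylov space of the primal-dual matrix.

We prove a constrained counterpart of the classical result. Suppose that $A$ has full rank, that the reduced Hessian is nonsingular, and that their spectra are given to a relative tolerance $\tau$. Let $\epsilon$ be the required accuracy, and let $\omega\ge32$ bound $\|W\|$ relative to the reduced Hessian. Let $L$ be the logarithm of the product of $\omega$, $1/\epsilon$, $1/\tau$, and the two condition numbers. Let $N$ be the worst case number of Krylov iterations that reduce a residual for the reduced Hessian by $e^{-L}$, and set

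$$T=N+\bigl(\text{worst case number of iterations that reduce a residual for }AA^T\text{ by }e^{-NL}\bigr).$$

Theorem 4.6 shows that, in exact arithmetic, GMRES with suitably weighted constraints needs $O(T)$ products. It also shows that every deterministic algorithm needs $\Omega\bigl(T\ln(1/\epsilon)\ln\omega/L^2\bigr)$ products in the worst case. The constants are absolute. Thus one full space iteration, with no inner tolerances, is nearly optimal for every pair of spectra. The lower bound extends to randomized algorithms when all multiplicities are large.

It follows that the costs of the outer and inner problems need not multiply. The $N$ smallest singular values of $A$ can be left out of its condition number at only a logarithmic price. If the singular values grow like $i^\gamma$, with $0<\gamma\le1$ and $N\le t$, then the optimal cost is that of $N^{1-\gamma}$ solves with $A$, up to powers of $L$.

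The closest results for constrained problems depend only on condition numbers. Salim, Condat, Kovalev, and Richtárik [26], building on Scaman et al. [27], showed that $\Theta(\operatorname{cond}(A)\sqrt{\operatorname{cond}(W)}\ln(1/\epsilon))$ products are necessary and sufficient for linear span methods on strongly convex problems with affine constraints; see also [17]. Their bounds have no logarithmic gap and cover nonquadratic objectives, but they describe only the least favorable spectra. The eigenvalue bounds for saddle point matrices in [12, 24] likewise concern intervals. For a single matrix, lower bounds against randomized algorithms appear in [6, 7, 10, 28].

Several of our tools are borrowed. Weighting the constraints is an old device [31]. The polynomial treatment of outlying eigenvalues is due to Axelsson and Lindskog [1], and its relation to eigenvalue density is developed in [2]. Meyer, Musco, and Musco [18] showed, for low rank approximation, that one long Krylov sequence can do the work of a block of short ones. Our hard problems pass information through a series of slow links, as in [27]. The links are tridiagonal matrices built from dual solutions of approximation problems, as in Montanaro and Shao [19]; see also [9]. What makes the two bounds meet is a splitting lemma: a spectrum that is hard to resolve to very many digits can be divided into many disjoint spectra, each hard to resolve to a few digits.

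Section 2 describes the method and the cost model. Section 3 develops the facts about polynomials and eigenvalues on which the analysis in §4 rests. In §5 we evaluate the bounds and connect them with the tests of [5], and in §6 we discuss limitations.

**2. The Algorithm and the Cost Model.** At an iterate $(x,\lambda)$, write $c=c(x)$ and let $g=\nabla f(x)+A^T\lambda$ be the gradient of the Lagrangian. The matrix $W$ may be the Hessian of the Lagrangian or any symmetric approximation of it. The SQP step $(d^*,\delta^*)$ solves

$$\begin{bmatrix}W&A^T\\A&0\end{bmatrix}\begin{bmatrix}d\\ \delta\end{bmatrix}=-\begin{bmatrix}g\\c\end{bmatrix}. \tag{2.1}$$

An inexact step has residuals $\rho=Wd+A^T\delta+g$ and $r=Ad+c$. Let $m=n-t$, and let the columns of $Z$ be an orthonormal basis for the null space of $A$. The solution of (2.1) is unique if $A$ has full row rank and the reduced Hessian $Z^TWZ$ is nonsingular.

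Multiplying the constraints by $s>0$ gives the equivalent system

$$K_sz=-b_s,\qquad K_s=\begin{bmatrix}W&sA^T\\sA&0\end{bmatrix},\quad z=\begin{bmatrix}d\\ \delta/s\end{bmatrix},\quad b_s=\begin{bmatrix}g\\sc\end{bmatrix}. \tag{2.2}$$

We apply unrestarted GMRES [25] to (2.2). Arithmetic is exact throughout, so MINRES [22] produces the same iterates.

**Algorithm 1: Weighted Full Space Step**

Given a weight $s>0$
**for** $j=1,2,\dots$, until the step is accepted
  Let $z_j$ minimize $\|K_sz+b_s\|$ over $\operatorname{span}\{b_s,K_sb_s,\dots,K_s^{j-1}b_s\}$
  Recover $(d,\delta)$ from $z_j$ by (2.2)
**endfor**

We measure cost in *queries*. A query submits a pair $(x,y)\in\mathbb R^n\times\mathbb R^t$ and receives $(Wx,Ax,A^Ty)$. One iteration of Algorithm 1 uses one query. A competing algorithm is given $g$, $c$, and the description of the problem class. It may choose arbitrary queries adaptively, and all its other work is free.

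Given a bound $\omega\ge\|W\|$, we call a step *$\epsilon$-accurate* if

$$\|(d-d^*,\delta-\delta^*)\|_*\le\epsilon\|(d^*,\delta^*)\|_*,\qquad\text{where}\quad\|(d,\delta)\|_*\triangleq\|d\|+\|A^T\delta\|/\omega. \tag{2.3}$$

This criterion does not depend on the scaling of the constraints.

*Notation.* Unmarked norms are Euclidean, $e_i$ is a coordinate vector, and $C$ denotes an absolute constant that may change between occurrences. A *list* is a finite nondecreasing sequence. A list $x'$ is *$\tau$-close* to a list $x$ of the same length if $|x_i'-x_i|\le\tau|x_i|$ for all $i$. Where a set is expected, a list stands for the set of its entries.

**3. Residual Polynomials and Eigenvalues.** The progress of Algorithm 1 is governed by polynomials that are small on the spectrum of $K_s$. We first study such polynomials on general sets and then locate this spectrum.

**3.1. Residual Polynomials.** For a finite set $X\subset\mathbb R\setminus\{0\}$ and $b>0$, define

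$$\nu(X,b)\triangleq\min\{\deg p:\ p(0)=1,\ |p(x)|\le e^{-b}\text{ for all }x\in X\},$$

where $p$ ranges over real polynomials. Taking powers of a polynomial gives

$$\nu(X,b)\le\lceil b/b'\rceil\,\nu(X,b'). \tag{3.1}$$

Let $\bar x=\max_X|x|$, and suppose $\bar x/\min_X|x|\le R$. Powers of $1-x^2/\bar x^2$ and of $1-x/\bar x$ show that

$$\nu(X,b)\le2\lceil R^2b\rceil,\qquad\text{and}\qquad\nu(X,b)\le\lceil Rb\rceil\ \text{ if }X\subset(0,\infty). \tag{3.2}$$

For a finite set $Y\subset\mathbb R\setminus\{0\}$, put

$$\ell_y=\prod_{y'\in Y\setminus\{y\}}\frac{y'}{y'-y},\qquad\Lambda(Y)=\sum_{y\in Y}|\ell_y|,$$

with $\Lambda(\emptyset)=0$. Lagrange interpolation gives

$$p(0)=\sum_{y\in Y}\ell_y\,p(y)\qquad\text{whenever }\deg p<|Y|. \tag{3.3}$$

The next lemma restates a standard fact of Chebyshev approximation (compare [14]).

LEMMA 3.1. *We have $\nu(X,b)=\max\{|Y|:\ Y\subseteq X,\ \Lambda(Y)<e^b\}$.*

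*Proof.* The polynomials of degree at most $k$ with $p(0)=1$ form an affine space of dimension $k$. Each condition $|p(x)|\le e^{-b}$ defines a convex subset of it. By Helly's theorem, $\nu(X,b)>k$ if and only if some collection of at most $k+1$ conditions is inconsistent. On $k$ or fewer points the polynomial can vanish. On a set $Y$ of $k+1$ points, (3.3) shows that the least possible value of $\max_Y|p|$ is $1/\Lambda(Y)$. Hence $\nu(X,b)>k$ exactly when some $Y\subseteq X$ of size $k+1$ has $\Lambda(Y)<e^b$. ∎

Together with (3.1), the lemma allows us to trade the size of a set for a smaller value of $\Lambda$:

$$\text{if }\Lambda(Y)<e^b,\text{ then some }Y'\subseteq Y\text{ has }\Lambda(Y')<e^{b'}\text{ and }|Y|\le\lceil b/b'\rceil\,|Y'|. \tag{3.4}$$

This step discards points. The following splitting lemma shows that, for positive sets, a similar reduction is possible with every point retained.

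LEMMA 3.2. *Let $Y=\{y_1<\dots<y_D\}\subset(0,\infty)$ satisfy $y_D/y_1\le R$ and $\Lambda(Y)<e^b$. For an integer $k\ge1$, let $Y_i=\{y_j:\ j\equiv i\pmod k\}$. Then*

$$\Lambda(Y_i)<R^2e^{2b/k},\qquad i=1,\dots,k.$$

*Proof.* Fix $y_l\in Y_i$, and let $f_j=|1-y_l/y_j|$ for $j\ne l$. The product of all the $f_j$ is $1/|\ell_{y_l}|$, which exceeds $e^{-b}$. The factors increase as $j$ moves away from $l$ in either direction. They are below $1$ for $j>l$ and below $R$ for $j<l$.

On each side of $l$, cut the indices into consecutive runs of length $k$, starting next to $l$. The far ends of the complete runs are exactly the indices of $Y_i\setminus\{y_l\}$, and the largest factor of each run is at its far end. The incomplete runs together contribute at most $R^k$. Therefore

$$e^{-b}<R^k\Bigl(\prod_{y_j\in Y_i\setminus\{y_l\}}f_j\Bigr)^k,$$

so every term of $\Lambda(Y_i)$ is less than $Re^{b/k}$.

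By Lemma 3.1 and (3.2), $D\le\lceil Rb\rceil$. The number of terms is thus at most $\lceil Rb/k\rceil\le R(1+b/k)\le Re^{b/k}$. ∎

**3.2. Spectrum of the Weighted Matrix.** A large weight separates the spectrum of $K_s$ into a copy of the spectrum of the reduced Hessian and two copies of the singular values of $sA$. We need this statement with relative errors.

LEMMA 3.3. *Let $\|W\|\le\omega$. Suppose that $AA^T$ and $H=Z^TWZ$ are nonsingular, with eigenvalue lists $\hat a$ and $\hat h$. If $0<\vartheta\le\frac12$ and $s\sqrt{\hat a_1}\ge4\omega/\vartheta$, then the eigenvalues of $K_s$, in nondecreasing order, are*

$$-s\sqrt{a_t^-},\dots,-s\sqrt{a_1^-},\quad h_1',\dots,h_m',\quad s\sqrt{a_1^+},\dots,s\sqrt{a_t^+},$$

*where $h'$ is $\vartheta$-close to $\hat h$ and both $a^-$ and $a^+$ are $\vartheta$-close to $\hat a$.*

*Proof.* If $W$ is replaced by zero, the eigenvalues are $\pm s\sqrt{\hat a_i}$ and $m$ zeros. By Weyl's inequality, restoring $W$ moves each eigenvalue by at most $\omega\le\vartheta s\sqrt{\hat a_1}/4$. This proves the claim for $a^\pm$.

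Let $\bar Z$ be an orthonormal basis for the range of $A^T$. Then $K_s$ is orthogonally similar to

$$\begin{bmatrix}H&E^T\\E&G\end{bmatrix},\qquad G=\begin{bmatrix}\bar Z^TW\bar Z&s(A\bar Z)^T\\sA\bar Z&0\end{bmatrix},\quad E=\begin{bmatrix}\bar Z^TWZ\\0\end{bmatrix}.$$

For $|\theta|\le2\omega$, the matrix $G-\theta I$ has $t$ positive and $t$ negative eigenvalues, all of modulus at least $s\sqrt{\hat a_1}-3\omega\ge2\omega/\vartheta$. Since $A\bar Z$ is square and nonsingular, the leading block of $G^{-1}$ vanishes, and so $E^TG^{-1}E=0$. Hence

$$\|E^T(G-\theta I)^{-1}E\|=|\theta|\,\|E^TG^{-1}(G-\theta I)^{-1}E\|\le\vartheta^2|\theta|/4.$$

For $\theta=\hat h_i\mp\vartheta|\hat h_i|$, this is less than $\vartheta|\hat h_i|$. The $i$th eigenvalue of the Schur complement $H-\theta I-E^T(G-\theta I)^{-1}E$ is then positive for the upper sign and negative for the lower sign. By additivity of inertia, eigenvalue number $t+i$ of $K_s-\theta I$ has the same sign. Thus $|h_i'-\hat h_i|\le\vartheta|\hat h_i|$. ∎

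**4. Complexity Analysis.** We now specify the problems over which the worst case is taken.

ASSUMPTIONS 4.1. *The following data are given.*

*(a) A list $a$ of $t\ge1$ positive numbers with $a_t=1$.*

*(b) A list $h$ of $m\ge1$ nonzero numbers with $\max_i|h_i|=1$.*

*(c) Constants $\omega\ge32$, $0<\epsilon\le\frac1{32}$, and $0<\tau\le\frac12$.*

*The class $\mathcal P$ consists of all systems* (2.1)*, with arbitrary $g$ and $c$, in which $W$ is symmetric, $\|W\|\le\omega$, and the eigenvalue lists of $AA^T$ and $Z^TWZ$ are $\tau$-close to $a$ and $h$, respectively.*

The normalizations in (a) and (b) are obtained by scaling $c$ and $f$. We assume nothing about the distribution of either list, and neither $W$ nor the reduced Hessian has to be positive definite. Define

$$\kappa_A=a_1^{-1/2},\qquad\kappa_H=\frac1{\min_i|h_i|},\qquad\Gamma=\frac{\kappa_A\kappa_H\,\omega}{\epsilon\tau},\qquad L=\ln\Gamma,$$

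and note that $\Gamma\ge2048\,\kappa_A\kappa_H$. Let $\nu_\tau(x,b)$ be the maximum of $\nu(x',b)$ over all lists $x'$ that are $\tau$-close to $x$. This quantity also satisfies (3.1). Set

$$N\triangleq\nu_\tau(h,L),\qquad T\triangleq N+\nu_\tau(a,NL). \tag{4.1}$$

Finally, let $Q$ be the least number of queries within which some deterministic algorithm finds an $\epsilon$-accurate step for every system in $\mathcal P$.

Lemma 3.3 enlarges the tolerance slightly. We begin by showing that this is harmless.

LEMMA 4.2. *Let $\xi=\Gamma^{-4}$ and $\bar\tau=(1+\xi)\tau$. For $x\in\{a,h\}$ and $b\ge1$, we have $\nu_{\bar\tau}(x,b)\le2\nu_\tau(x,b)$.*

*Proof.* Let $x'$ be $\bar\tau$-close to $x$. Then $x''=(x'+\xi x)/(1+\xi)$ is a list that is $\tau$-close to $x$. Since $x$ and $x'$ are both nondecreasing and $\bar\tau\le\frac23$,

$$|x_i''-x_j''|\ge\frac{|x_i'-x_j'|}{1+\xi}\qquad\text{and}\qquad|x_i''|\le\frac{1+3\xi}{1+\xi}\,|x_i'|.$$

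Choose $Y'\subseteq x'$ with $|Y'|=\nu(x',b)$ and $\Lambda(Y')<e^b$, and let $Y''$ consist of corresponding entries of $x''$. Each factor in a Lagrange coefficient grows by at most $1+3\xi$ in passing from $Y'$ to $Y''$.

By (3.2) with $R=5\kappa_A^2\kappa_H$, we have $|Y'|\le4R^2b\le b/(3\xi)$. It follows that $\Lambda(Y'')<e^{2b}$. Lemma 3.1 and (3.1) give $|Y'|\le\nu(x'',2b)\le2\nu_\tau(x,b)$. ∎

The upper bound comes from multiplying a polynomial for the reduced Hessian by a polynomial for the Jacobian. The second must be small enough to offset the growth of the first, and this is the origin of the argument $NL$ in (4.1).

LEMMA 4.3. *Consider a system in $\mathcal P$, and suppose that one of the following holds:*

*(i) $\Gamma^5\le s\le\Gamma^{10}$;*

*(ii) the eigenvalue lists of the system equal $a$ and $h$, and $4\omega\kappa_A/\tau\le s\le\Gamma^{10}$.*

*Then, after $CT$ iterations, the step of Algorithm 1 is $\epsilon$-accurate and satisfies $\|(\rho,r)\|\le\epsilon\|(g,c)\|$.*

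*Proof.* Apply Lemma 3.3 with $\vartheta=\tau\xi/2$ in case (i) and with $\vartheta=\tau$ in case (ii). In case (i), its hypothesis holds because $\sqrt{\hat a_1}\ge1/(2\kappa_A)$ and $16\omega\kappa_A/(\tau\xi)\le\Gamma^5$. In both cases, $h'$ is $\bar\tau$-close to $h$ and $a^\pm$ are $\bar\tau$-close to $a$. In particular,

$$\frac1{3\kappa_H}\le|h_i'|\le2,\qquad 2\le s\sqrt{a_i^\pm}\le2s,\qquad\operatorname{cond}(K_s)\le6\kappa_Hs\le\Gamma^{11}.$$

By Lemma 4.2, some polynomial $p(\theta)=\prod_j(1-w_j\theta)$ of degree at most $2N$ satisfies $|p|\le1/\Gamma$ on $h'$. Replace each complex number $w_j$ by its projection onto the interval $[-3\kappa_H,3\kappa_H]$. For $\theta\in h'$ this interval contains $1/\theta$, so $|1-w_j\theta|=|\theta|\,|1/\theta-w_j|$ does not increase. After the replacement,

$$|p|\le(1+6\kappa_Hs)^{2N}\le\Gamma^{22N}\quad\text{on the spectrum of }K_s. \tag{4.2}$$

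Next, merge $a^-$ and $a^+$ into one list $x$ of length $2t$. Both $x_{2i-1}$ and $x_{2i}$ lie within $\bar\tau a_i$ of $a_i$. Choose $Y\subseteq x$ with $|Y|=\nu(x,NL)$ and $\Lambda(Y)<\Gamma^N$. Lemma 3.2, with $k=2$ and $R=\Gamma^2$, gives

$$\Lambda(Y_1)<\Gamma^{N+4}\le\Gamma^{5N},\qquad|Y_1|\ge|Y|/2.$$

Any two points of $Y_1$ have a point of $Y$ strictly between them, so they cannot form a pair $\{x_{2i-1},x_{2i}\}$. Selecting one entry from each pair, we can therefore build a list that contains $Y_1$ and is $\bar\tau$-close to $a$. Lemmas 3.1 and 4.2 now yield

$$\nu(x,NL)\le2\nu_{\bar\tau}(a,5NL)\le20\,\nu_\tau(a,NL).$$

By (3.1), there is a polynomial $q$ of degree at most $460\,\nu_\tau(a,NL)$ with $q(0)=1$ and $|q|\le\Gamma^{-23N}$ on $x$. Projecting the reciprocals of its roots onto $[0,1/x_1]$ preserves this bound and ensures $0\le q\le1$ on $[0,x_1]$.

The polynomial $p(\theta)q(\theta^2/s^2)$ equals $1$ at zero and has degree at most $920T$. On $h'$ its modulus is at most $1/\Gamma$, since $|q|\le1$ there. On the remaining eigenvalues the same bound follows from (4.2). Taking its 22nd power shows that, after $CT$ iterations,

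$$\|K_sz_j+b_s\|\le\Gamma^{-22}\|b_s\|.$$

The unweighted relative residual is then at most $s\Gamma^{-22}\le\epsilon$. Moreover, $s\ge8\omega\kappa_A$ implies $\|z\|\le\|(d,\delta)\|_*\le s\|z\|$ for every $z=(d,\delta/s)$. The relative error in (2.3) is thus at most $s\operatorname{cond}(K_s)\Gamma^{-22}\le1/\Gamma\le\epsilon$. ∎

The exponent 10 can be replaced by any larger fixed number at the expense of $C$. Only a crude estimate of $\Gamma$ is therefore needed to choose $s$.

For the lower bound we turn sets with small $\Lambda$ into banded matrices.

LEMMA 4.4. *(i) Let $Y\subset\mathbb R\setminus\{0\}$ have $M\ge1$ points. There is a symmetric tridiagonal matrix $J$, with nonzero off-diagonal entries and spectrum $Y$, such that $x=J^{-1}e_1$ satisfies $|x_M|=\|x\|/\Lambda(Y)$.*

*(ii) Let $X\subset(0,\infty)$ have $k\ge0$ points. There is an upper bidiagonal matrix $B\in\mathbb R^{k\times(k+1)}$, with nonzero diagonal, such that $BB^T$ has spectrum $X$ and a unit null vector $z$ of $B$ satisfies*

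$$z_1^2=\frac1{1+\Lambda(X)},\qquad|z_j|=|z_{k+2-j}|\quad\text{for all }j.$$

*Proof.* Let $\Delta$ be diagonal with distinct entries, and let $u$ be a unit vector with no zero entry. Orthonormalizing $u,\Delta u,\Delta^2u,\dots$ gives a basis in which $\Delta$ is tridiagonal with nonzero off-diagonal entries. A unit vector $v$ orthogonal to all but the last vector of this basis equals the last one up to sign.

For (i), take $\Delta=\operatorname{diag}(Y)$, with $u_y$ proportional to $y|\ell_y|^{1/2}$ and $v_y$ proportional to $\operatorname{sign}(\ell_y)|\ell_y|^{1/2}$. For $0\le j\le M-2$, the product $v^T\Delta^ju$ is a multiple of $\sum_y\ell_yy^{j+1}$, which vanishes by (3.3). So $\pm v$ is the last basis vector. The cosine of the angle between $v$ and $\Delta^{-1}u$ is $\sum_y\ell_y/\sum_y|\ell_y|=1/\Lambda(Y)$.

For (ii), the case $k=0$ is trivial. Otherwise, take $\Delta=\operatorname{diag}(0,X)$ and $u$ proportional to $(1,(|\ell_y|^{1/2})_{y\in X})$. Let $S=\operatorname{diag}(1,(-\operatorname{sign}\ell_y)_{y\in X})$ and $v=Su$. By (3.3), $v^T\Delta^ju=0$ for $0\le j<k$, so again $\pm v$ is the last basis vector.

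Orthonormalizing $v,\Delta v,\dots$ gives the same basis in reverse order, up to signs. Since $S$ is orthogonal and commutes with $\Delta$, it reverses the basis up to signs. It also fixes the null vector of $\Delta$. The coordinates $z$ of that vector therefore have the stated symmetry, and $z_1^2=1/(1+\Lambda(X))$ by the choice of $u$.

The tridiagonal matrix is positive semidefinite of rank $k$. Because $z_{k+1}\neq0$, its leading $k\times k$ submatrix is positive definite. Cholesky factorization writes the matrix as $B^TB$ with $B$ as required. ∎

We now join many such blocks in series. Each block holds one direction of the null space, and an algorithm must cross the block before $W$ reveals the next one.

LEMMA 4.5. *Let $h'$ and $a'$ be $\tau$-close to $h$ and $a$. Suppose $Y\subseteq h'$ has $M\ge1$ points and $\Lambda(Y)\le\epsilon^{-1/2}$. Suppose $X_1,\dots,X_M$ are disjoint, possibly empty, subsets of $a'$ with $\Lambda(X_i)\le\omega^{1/2}$. Then*

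$$Q>P/8,\qquad\text{where}\quad P\triangleq M+\sum_{i=1}^M|X_i|.$$

*Proof.* We first construct the system. Number the sets so that the nonempty ones come first. Take $J$ for $Y$, and $B_i$ for $X_i$, from Lemma 4.4, and let

$$A_0=\operatorname{diag}(B_1,\dots,B_M)\in\mathbb R^{(P-M)\times P}.$$

Let $z^i\in\mathbb R^P$ be the unit null vector supported on block $i$, and let $Z_0=[z^1\cdots z^M]$. Let $u^i$ and $v^i$ be the first and last coordinate vectors of block $i$. The numbers $\alpha_i=(z^i)^Tu^i$ and $\beta_i=(z^i)^Tv^i$ satisfy $\alpha_i^2=\beta_i^2\ge1/(1+\sqrt\omega)$. Define

$$W_0=\sum_{i=1}^M\frac{J_{ii}}{\alpha_i^2}\,u^i(u^i)^T+\sum_{i=1}^{M-1}\frac{J_{i,i+1}}{\beta_i\alpha_{i+1}}\Bigl(v^i(u^{i+1})^T+u^{i+1}(v^i)^T\Bigr).$$

Then $W_0$ is tridiagonal and $Z_0^TW_0Z_0=J$. Since $\|J\|\le\frac32$ and $\omega\ge32$, we have $\|W_0\|\le\frac92(1+\sqrt\omega)\le\omega$.

For each unused entry of $h'$, append an unconstrained variable with that curvature. For each unused entry $a_j'$, append a variable with zero curvature and a constraint with coefficient $\sqrt{a_j'}$ on that variable alone. With $g=e_1$ and $c=0$, the resulting system belongs to $\mathcal P$. It remains in $\mathcal P$ when $(W_0,A_0)$ is replaced by

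$$(UW_0U^T,\ VA_0U^T),\qquad U,V\text{ orthogonal},\quad Ue_1=e_1. \tag{4.3}$$

The appended part is decoupled, is the same for all these systems, and has zero solution. We omit it from now on.

Next we locate the solution. For $U=I$ it is $d^*=-\alpha_1Z_0J^{-1}e_1$, and in general it is $Ud^*$. We have $\|d^*\|\ge\frac23|\alpha_1|\ge1/\omega$. Since $A_0^T\delta^*=-e_1-W_0d^*$,

$$\|(d^*,\delta^*)\|_*\le3\|d^*\|. \tag{4.4}$$

Let $E_j$ be the span of the first $\min\{j,P\}$ coordinate vectors. By the symmetry in Lemma 4.4(ii), the last $\lceil P/2\rceil$ coordinates carry at least half of $\|z^M\|^2$. Lemma 4.4(i) then gives

$$\operatorname{dist}(d^*,E_{\lfloor P/2\rfloor})\ge\sqrt{\epsilon/2}\,\|d^*\|\ge4\epsilon\|d^*\|. \tag{4.5}$$

By (4.4) and (4.5), no step with $d\in UE_{\lfloor P/2\rfloor}$ is $\epsilon$-accurate.

It remains to choose $U$ and $V$ against a given algorithm. We use the rotation argument of [8, 20] in both spaces. Let $F_j=A_0E_j$. Since $W_0$ and $A_0^TA_0$ are tridiagonal,

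$$W_0E_j\subseteq E_{j+1},\qquad A_0^TF_j\subseteq E_{j+1}. \tag{4.6}$$

The first row of $A_0$, if there is one, begins in column 1. Each later row begins one or two columns after its predecessor. Hence $F_{j+2}$ is strictly larger than $F_j$ unless $F_j$ is the whole space.

We claim that, for every $k$, there are $U$ and $V$ for which the first $k$ queries lie in $UE_{2k}\times VF_{2k}$. This is trivial for $k=0$, so suppose it holds for $k$. By (4.6), the first $k$ answers are unchanged if we alter $U$ while keeping its action on $E_{2k+1}$, and alter $V$ while keeping its action on $F_{2k}$. The next query $(x,y)$ is then unchanged as well. Such alterations can place $x$ in $UE_{2k+2}$ and $y$ in $VF_{2k+2}$, which proves the claim.

Treat the output of an optimal algorithm as one more query. For some system (4.3), it has $d\in UE_{2Q+2}$, and therefore $2Q+2>P/2$.

Finally, $Q\ge1$. Indeed, take a system with $g=0$ and $c\ne0$. Then $d^*\neq0$ and $\|(d^*,\delta^*)\|_*\le2\|d^*\|$. Replacing $A$ by $-A$ reverses $d^*$, so no single output serves both systems. Thus $4Q\ge2Q+2>P/2$. ∎

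The splitting lemma supplies the disjoint sets that this construction needs, and we obtain our main result.

THEOREM 4.6. *Under Assumptions* 4.1,

$$\frac{\ln(1/\epsilon)\,\ln\omega}{312\,L^2}\;T\ \le\ Q\ \le\ CT. \tag{4.7}$$

*In exact arithmetic, Algorithm 1 with any weight $s\in[\Gamma^5,\Gamma^{10}]$ attains the upper bound. Its worst case cost on $\mathcal P$ therefore exceeds that of the best deterministic algorithm by a factor of at most*

*(a) $CL^2$ in all cases;*

*(b) $CL$ if $1/\epsilon\ge\max\{\kappa_A,\kappa_H,\omega,1/\tau\}$;*

*(c) $C$ if $\omega=1/\epsilon\ge\max\{\kappa_A,\kappa_H,1/\tau\}$.*

*Proof.* The upper bound is Lemma 4.3. For the lower bound, put

$$k_1=\Bigl\lceil\frac{2L}{\ln(1/\epsilon)}\Bigr\rceil\le\frac{3L}{\ln(1/\epsilon)},\qquad k_2=\Bigl\lceil\frac{12L}{\ln\omega}\Bigr\rceil\le\frac{13L}{\ln\omega}.$$

Choose $h'$ attaining $\nu_\tau(h,L)=N$. By Lemma 3.1 and (3.4), it has a subset $Y$ with $\Lambda(Y)<\epsilon^{-1/2}$ whose size $M$ satisfies $1\le M\le N\le k_1M$.

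Choose $a'$ attaining $\nu_\tau(a,ML)$, and a subset $X$ of that size with $\Lambda(X)<\Gamma^M$. Lemma 3.2, with $k=M$ and $R=\Gamma^2$, splits $X$ into $M$ disjoint sets, each with $\Lambda<\Gamma^6$. By (3.4), they contain subsets $X_1,\dots,X_M$ with $\Lambda(X_i)<\omega^{1/2}$ and $|X|\le k_2\sum_i|X_i|$. From (3.1) and Lemma 4.5,

$$T=N+\nu_\tau(a,NL)\le k_1\bigl(M+\nu_\tau(a,ML)\bigr)\le k_1k_2P<8k_1k_2Q. \tag{4.8}$$

This proves (4.7) and (a). In cases (b) and (c) we have $L\le5\ln(1/\epsilon)$, and in case (c) also $L\le5\ln\omega$. ∎

The hard systems are the optimality conditions of quadratic programs. For these, one query simulates an evaluation of $f$, $\nabla f$, or $c$, or a product with their derivatives. The proof also uses only the error in $d$. The lower bound thus applies to any deterministic matrix-free method that locates the stationary point of such a program to relative error $\epsilon$, whether or not it is an SQP method.

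When all multiplicities are large, randomization does not help. The principle behind the next result is familiar for a single matrix [7, 10].

PROPOSITION 4.7. *Let Assumptions* 4.1 *hold, and suppose that every value in $a$ and $h$ is repeated sufficiently often, the threshold depending only on $\Gamma$. Suppose a randomized algorithm makes at most $k$ queries and, on each system in $\mathcal P$, returns an $\epsilon$-accurate step with probability at least $\frac12$. Then*

$$k+1>\frac{\ln(1/\epsilon)\,\ln\omega}{78\,L^2}\;T.$$

*Proof.* Use the matrices $W_0$ and $A_0$ obtained in the proof of Theorem 4.6. By (3.2), $P$ is bounded in terms of $\Gamma$. Let $n_0=10P^2$. If all multiplicities are at least $n_0P$, then $(W_0\otimes I_{n_0},A_0\otimes I_{n_0})$ can be completed to a system in $\mathcal P$ as before, since sorting preserves entrywise $\tau$-closeness. Rotate this pair by independent Haar distributed orthogonal matrices $U$ and $V$. Set $g=U(e_1\otimes\phi)$ for a fixed unit vector $\phi$, set $c=0$, and fix the random seed of the algorithm.

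Condition on the action of $U^T$ and $V^T$ on $g$ and on all previous queries and answers. Their action on the orthogonal complements is still uniformly distributed. The new component of a query is therefore mapped to a uniformly random direction in the complement. This direction can be generated by projecting a fresh Gaussian vector.

Cut the Gaussian vectors used for the queries and the output into slices in $\mathbb R^{n_0}$. Let $\Xi$ be the span of these slices, which are independent and number at most $2P(k+1)$. Induction with (4.6) shows that the output satisfies

$$U^Td\in E_{k+1}\otimes\phi+\mathbb R^P\otimes\Xi.$$

Suppose $k+1\le P/2$. Projecting onto $E_{k+1}^\perp\otimes\Xi^\perp$ and using (4.5), we find that the primal error is at least $4\epsilon\|d^*\|\operatorname{dist}(\phi,\Xi)$. The expectation of $1-\operatorname{dist}(\phi,\Xi)^2$ is at most $P^2/n_0=\frac1{10}$. By Markov's inequality, $\operatorname{dist}(\phi,\Xi)>\frac34$ with probability greater than $\frac12$, and in that event the algorithm fails by (4.4). Hence $k+1>P/2$, and (4.8) completes the proof. ∎

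**5. Consequences for SQP.** We now evaluate $T$ and return to the nonlinear problem. Write $\sigma_i=\sqrt{a_i}$, and let $\sigma_i=1$ for $i>t$.

**5.1. Explicit Bounds.** The first bound shows that Algorithm 1 removes small singular values without being told where they are.

COROLLARY 5.1. *Under Assumptions* 4.1*, $T\le CkL/\sigma_{k+1}$ for every integer $k\ge N$.*

*Proof.* If $k\ge t$, then $T\le N+t\le2k$. Otherwise, let $a'$ be $\tau$-close to $a$. The polynomial $\prod_{i\le k}(1-x/a_i')$ vanishes at the first $k$ entries and is bounded by $\Gamma^{2k}$ at the others. Multiply it by a Chebyshev polynomial for $[a_{k+1}/2,3/2]$, normalized at zero, that is at most $\Gamma^{-3k}$ on this interval. A degree of at most $CkL/\sigma_{k+1}$ suffices. ∎

For power laws we can find the exact exponent.

COROLLARY 5.2. *Under Assumptions* 4.1*, suppose that $\sigma_i=(i/t)^\gamma$ for $i\le t$, where $0<\gamma\le1$, and that $N\le t$. Then*

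$$\frac{\kappa_AN^{1-\gamma}}{CL^2}\le Q\le CL\,\kappa_AN^{1-\gamma},$$

*and Algorithm 1, weighted as in Theorem* 4.6*, attains the upper bound.*

*Proof.* Here $\kappa_A=t^\gamma$, and the upper bound follows from Corollary 5.1 with $k=N$.

For the lower bound, take $Y$, $M$, $k_1$, and $k_2$ from the proof of Theorem 4.6. Let $S=(M/t)^\gamma$ and $D=\lfloor1/(2S)\rfloor$. For $k=1,\dots,D$, the interval $[(2k-1)S,2kS]$ contains at least $M$ singular values, because $(2k)^{1/\gamma}-(2k-1)^{1/\gamma}\ge1$. We can thus form $M$ disjoint subsets of $a$, each of the form $\{S^2y_1^2,\dots,S^2y_D^2\}$ with $y_k\in[2k-1,2k]$.

The $k$th Lagrange coefficient of such a set has modulus $\prod_{j\ne k}y_j^2/|y_j^2-y_k^2|$. The factors with $j=k+1$ and $j=k-1$ are at most $2k$ and $k$. The products over $j\ge k+2$ and over $j\le k-2$ are at most, respectively,

$$\prod_{i>k}\frac{i^2}{i^2-k^2}=\binom{2k}{k}\qquad\text{and}\qquad\prod_{j=1}^{k-2}\frac{j^2}{(k-1)^2-j^2}\le2\binom{2k-2}{k-1}^{-1}.$$

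The coefficient is therefore at most $16k^2$, and $\Lambda\le16D^3\le2\kappa_A^3<\Gamma^6$. Shrinking the sets by (3.4) and applying Lemma 4.5, we obtain

$$8Q>\frac{M(1+D)}{k_2}\ge\frac{\kappa_AM^{1-\gamma}}{2k_2}\ge\frac{\kappa_AN^{1-\gamma}}{2k_1k_2}.\qquad∎$$

The same construction with $M=1$ gives $\nu(a,1)\ge\kappa_A/(CL)$. Up to powers of $L$, one solve with $AA^T$ thus costs $\kappa_A$ queries, and the entire step costs $N^{1-\gamma}$ such solves. Weyl's law for a second order elliptic operator in three dimensions suggests the model $\gamma=\frac23$, for which the count is $N^{1/3}$.

A projected iteration that restarts its inner solver can miss this saving. Take $J$ and $M$ as in the lower bound, and let $H$ be $J$ with the unused eigenvalues appended. Let $z^1,\dots,z^M$ be the first columns of $Z$, and put $z=M^{-1/2}\sum_iz^i$. Choose $X\subseteq a$ with $|X|=\nu(a,1)$ and $\Lambda(X)<e$. Let $y$ be a unit vector whose squared components along the corresponding eigenvectors of $A^TA$ are $|\ell_x|/\Lambda(X)$. By (3.3) and the Cauchy–Schwarz inequality, $\|q(A^TA)y\|>\frac13$ whenever $q(0)=1$ and $\deg q<\nu(a,1)$.

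Now set $W=ZHZ^T+yz^T+zy^T$, $g=z^1$, and $c=0$. The exact projected Lanczos process must project $Wz^1,\dots,Wz^{M-1}$ onto the null space before it can form an $\epsilon$-accurate step. Each of these vectors has the component $y/\sqrt M$ outside the null space. Computing each projection to accuracy $1/(3\sqrt M)$ by a fresh Krylov iteration in $A^TA$ takes at least $(M-1)\nu(a,1)$ inner iterations in total. For $N\ge CL$, this exceeds the cost in Corollary 5.2 by a factor of $N^\gamma$, up to powers of $L$.

The weight cannot be omitted either. Take $m=1$, and let $a$ fill $[\kappa_A^{-2},1]$ finely with each value listed twice. On the two singular directions belonging to each value, let $W$ equal $1$ and $-1$. Then $K_1$ has eigenvalues $\pm\theta_i$, where $\theta_i>0$ and $\theta_i(1+\theta_i)=a_i$. By the Chebyshev bound for two symmetric intervals [11], unweighted GMRES needs on the order of $\kappa_A^2$ iterations to halve the residual for the worst right-hand side. Here $N=1$, so Algorithm 1 needs only $C\kappa_AL$ iterations.

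**5.2. Termination Tests.** The line search method of [5] accepts a step that passes either of two tests. Let $\pi>0$ be the current penalty parameter, and let $\eta_1,\eta_2,\eta_3\in(0,1)$ and $\eta_4>0$ be constants. Test I requires $\|(\rho,r)\|\le\eta_1\|(g,c)\|$ and

$$-\nabla f^Td-\max\{\tfrac12d^TWd,0\}+\pi(\|c\|-\|r\|)\ge\eta_2\pi\max\{\|c\|,\|r\|-\|c\|\}. \tag{5.1}$$

Test II requires $\|r\|\le\eta_3\|c\|$ and $\|\rho\|\le\eta_4\|c\|$.

PROPOSITION 5.3. *Suppose that $Z^TWZ\succeq\mu I$ with $\mu>0$, and that $\|\nabla f\|$, $\|c\|$, $\|\lambda\|$, $\|W\|$, $\|A\|$, $\|(AA^T)^{-1}\|$, and $\pi$ are bounded by given constants. There is $\chi>0$, depending only on these constants, $\mu$, and the $\eta_i$, with the following property. If $0<\zeta\le1$, $\|(g,c)\|>\zeta$, and $\|(\rho,r)\|\le\chi\zeta^2$, then the step passes one of the tests or satisfies $\|(g+A^T\delta,c)\|\le\zeta$.*

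*Proof.* Let $\varepsilon_0=\chi\zeta^2$ with $\chi\le\eta_1$, so that the first condition of Test I holds. Suppose both tests fail. The failure of Test II gives $\|c\|=O(\varepsilon_0)$. Write $d=u+v$, with $Au=0$ and $v$ in the range of $A^T$. Then $\|v\|=O(\varepsilon_0)$.

The identity $u^TWd+\nabla f^Tu=\rho^Tu$ shows first that $u$ is bounded, and then that

$$\nabla f^Td=-u^TWu+O(\varepsilon_0),\qquad d^TWd=u^TWu+O(\varepsilon_0).$$

The left side of (5.1) is thus $\frac12u^TWu+O(\varepsilon_0)$, and the right side is $O(\varepsilon_0)$. Since (5.1) fails, $\|u\|^2=O(\varepsilon_0)$. Consequently $g+A^T\delta=\rho-Wd=O(\sqrt\chi\,\zeta)$, and the claim follows for small $\chi$. ∎

In the last case, $(x,\lambda+\delta)$ satisfies the optimality conditions of (1.1) to accuracy $\zeta$. Under Assumptions 4.1 of [5], the hypotheses of Proposition 5.3 hold uniformly along a run, with the bound on $\pi$ supplied by Lemma 4.7 of [5]. We may then normalize each subproblem and apply our Lemma 4.3(ii), with $\epsilon$ proportional to $\zeta^2$. Every inner loop ends within $CT$ iterations, where $T$ is computed from the spectra at the current iterate. It ends either with an accepted step or with a $\zeta$-stationary pair.

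**6. Final Remarks.** We have characterized, up to logarithmic factors, the deterministic cost of an SQP step for every pair of spectra known to a relative tolerance. We have also shown that a full space iteration with weighted constraints attains this cost. Several limits of the result should be kept in mind.

First, optimality refers to the worst case among systems with the given spectra. Other structure can help. For example, if $W$ is known to leave the null space of $A$ invariant, a fixed number of solves with $A$ suffices. A positive definite block diagonal preconditioner amounts to a change of variables, and the theorem then applies to queries with the transformed matrices.

Second, the lower bound concerns $\epsilon$-accurate steps. A step may pass the tests of [5] earlier, and we make no claim about the optimal total cost of a nonlinear run. We also charge for products with $W$ and $A$ together. When products with $W$ are much more expensive, a nested method that recycles its inner Krylov spaces [23] may be preferable.

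Third, the analysis assumes exact arithmetic, and the constants have not been tuned. The weight $\Gamma^5$ serves to make both bounds refer to the same class and is not a practical recommendation. Lemma 4.3(ii) allows the moderate weight $8\omega\kappa_A$ when $\tau=\frac12$. The comparison is then with the worst system whose spectra are $\frac12$-close to those of the system being solved.

Finally, two questions remain open. One is whether the logarithmic gap in (4.7) can be closed when $\omega$ is a constant. The other is whether Proposition 4.7 holds without large multiplicities, and in particular for the spectra of Corollary 5.2.
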